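# Statistically Robust Decisions in Distributionally Robust Optimization: Sharp Dimension-Free Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xu and Zhang showed that the law of the optimal value of several data-driven distributionally robust optimization (DRO) models is Lipschitz continuous in the distribution of the data, uniformly in the sample size. They asked about optimal solutions, and about data which are not iid. Exact solutions fail to be robust in this sense. We determine how robust an $\varepsilon$-optimal decision can be. For convex Lipschitz losses with $n$ decision variables, $k\ge2$ uncertain parameters and a Kantorovich ball as ambiguity set, the best Lipschitz constant under the Kantorovich metric has order $\min\{\sqrt n/\varepsilon,\,1/\varepsilon^2\}$. Under the Wasserstein metric of order two it has order $1/\varepsilon$. Both are bounded independently of the dimensions, without any smoothness, growth or uniqueness assumption. More generally, we find the optimal modulus of continuity, up to absolute constants, for every Wasserstein order and every level of contamination. One estimator attains all of these bounds, and its robustness extends to arbitrarily dependent data. It is built from a penalized DRO model whose exact solutions are Lipschitz continuous in the data, with a constant that does not depend on the convex loss.

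**Keywords.** DRO models, optimal solutions, quantitative statistical robustness, weak optimal transport, minimax lower bounds

## 1 Introduction

This paper is about the decisions produced by the data-driven DRO problem

$$\text{(DRO)}\qquad \vartheta(P):=\min_{x\in X}v(x,P),\qquad v(x,P):=\max_{P'\in\mathscr P(\Xi):\ \mathsf d_K(P',P)\le r}\mathbb E_{P'}[f(x,\xi)].\tag{1.1}$$

Here $X\subset\mathbb R^n$ and $\Xi\subset\mathbb R^k$ are nonempty and compact, $f$ is continuous, $\mathsf d_K$ is the Kantorovich metric, and $r\ge0$. In practice $P$ is replaced by the empirical distribution $P_N$ of a sample. The case $r=0$ is ordinary stochastic programming. Other ambiguity sets are treated in Section 5.

If the sample is contaminated, it comes from a distribution $Q$ near $P$. Following Guo and Xu [9], who quantified the notion of Hampel [11] and Cont et al. [6], an estimator is called *quantitatively statistically robust* if its laws under $P$ and $Q$ are within $L\,\mathsf d_K(P,Q)$ of each other, with $L$ independent of $N$. Xu and Zhang [25] established this property for optimal values of DRO models. They closed by asking for its extension to optimal solutions and to non-iid data. The first question matters because it is the decision that gets implemented. Taken literally, it has a negative answer.

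**Example 1.1** Let $X=[-\frac14,\frac14]$, $\Xi=[-1,1]$, $f(x,\xi)=|x-\xi|$ and $r\le\frac14$. For $\eta\in(0,\frac12]$ and $t\in[0,\frac14]$, put
$$P^t=\tfrac{1-\eta}2(\delta_{-1/2}+\delta_{1/2})+\eta\delta_t.$$
A worst-case distribution moves the two outer atoms outwards, so $v(x,P^t)=r+\frac{1-\eta}2+\eta|x-t|$. Even after a term $\frac\lambda2x^2$ with $\lambda\ge0$ is added, the unique minimizer is $t$ whenever $\lambda t\le\eta$, and the sample minimizers converge to it. The distance between their laws under $P^t$ and $P^0$ therefore tends to $t$, while $\mathsf d_K(P^t,P^0)=\eta t$. Since $\eta$ is arbitrary, no finite $L$ exists.

So neither the ambiguity set nor Tikhonov regularization makes the solution robust. The question becomes: *how robust can a decision be if it may lose $\varepsilon$ in the objective, and which model produces such a decision?*

Earlier work gives three kinds of partial answer. Under growth conditions, solution sets of DRO problems are stable, typically with Hölder exponent $1/2$; see Pichler and Xu [17]. Lipschitz bounds on the laws of solutions were obtained by Guo and Xu [10] for stochastic generalized equations and by Zhang, Xu and Sun [26] for kernel learning. These work through the optimality system and, for optimization problems, need a differentiable loss and regularity of that system. Finally, for general convex problems, Attouch and Wets [2] and Römisch and Wets [20] proved that the *set* of $\varepsilon$-optimal solutions is Lipschitz continuous with a constant of order $1/\varepsilon$.

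The last result is the closest to ours, but it does not supply a decision. Selecting the Steiner point of the set costs a factor $\sqrt n$, and no selector defined on all convex bodies does better [18]. Smoothing the loss by random perturbation, as in [7], also gives constants that grow with the dimension. Related trade-offs for graph algorithms are studied by Kumabe and Yoshida [12].

We show that dependence on the dimension can be avoided, and we find the exact trade-off. Our results are the following.

- First, we exhibit a penalized DRO model whose *exact* solutions are Lipschitz continuous in the data for every convex loss (Theorem 3.1). It differs from quadratically penalized Wasserstein DRO in one respect: the adversary pays extra for moving the mean of each perturbed sample point. We compute the best loss-independent constant, which is infinite without the extra charge.

- Second, we solve the problem posed above for convex Lipschitz losses (Theorem 4.1, the main result). Let $D=\min\{n,\varepsilon^{-\min\{k,2\}}\}$. Under contamination of size $\delta$ in the Wasserstein metric of order $p\in[1,2]$, the smallest change in the law of an $\varepsilon$-optimal decision that can be guaranteed is, up to absolute constants,
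$$\min\Big\{1,\ (\delta/\varepsilon)^{p/2},\ D^{1/p-1/2}\,\delta/\varepsilon\Big\}.$$
For $p>2$ the answer is the same as for $p=2$. One deterministic estimator attains the bound for all $p$ and $\delta$, using $O(\varepsilon^{-2})$ samples. The lower bound holds for randomized estimators and every sample size.

- Third, for any convex DRO model whose objective is Lipschitz continuous in the sample, we construct robust $\varepsilon$-optimal decisions (Theorem 5.1). We also find the cost of dropping our hypotheses. For large $k$, the best Kantorovich constant has order $\sqrt n/\varepsilon$ without Lipschitz continuity in $x$, and $n/\varepsilon$ without convexity (Theorem 5.2).

- Fourth, all upper bounds on robustness are proved sample by sample. They therefore cover dependent data and contamination chosen after the sample has been seen (Theorem 2.1).

Several tools are borrowed. Our penalty is a weak transport cost in the sense of Gozlan et al. [8]. Such penalties were studied for risk measures by Kupper, Nendel and Sgarabottolo [13], and Li et al. [15] constrain the conditional mean of the perturbation in DRO. The resulting transform of the loss is the double envelope of Lasry and Lions [14]. The averaging in Lemma 3.4 is a Gaussian form of the functional Steiner point [21], also known as a perturbed optimizer [3]. The sample size bound uses algorithmic stability [5, 22], and the lower bound uses Assouad's hypercube [1]. As far as we know, the stability of decisions under this penalty and the resulting sharp rates are new.

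Section 2 gives the definitions and a template theorem. Section 3 studies the penalized model. Section 4 proves the main result, and Section 5 treats other ambiguity sets and losses.

We write $\|\cdot\|$ for a Euclidean norm, $\mathbb B^k$ for the closed unit ball of $\mathbb R^k$, and $\mathscr P(S)$ for the Borel probability measures on $S$. The Wasserstein metric of order $p\in[1,\infty]$ is $\mathsf d_p$, so that $\mathsf d_K=\mathsf d_1$. For $u=(u^1,\dots,u^N)\in(\mathbb R^k)^N$ we use the normalized norms $\|u\|_p=(\frac1N\sum_i\|u^i\|^p)^{1/p}$, which are nondecreasing in $p$.

## 2 Quantitative statistical robustness of decisions

After rescaling, we assume from now on that $X\subset\mathbb B^n$ and $\Xi\subset\mathbb B^k$. An *estimator* $T$ is a Borel map from $\Xi^N$ to $X$, or a Markov kernel if it is randomized. Let $\mathcal L_P(T)$ be its law when the sample has law $P^{\otimes N}$.

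**Definition 2.1** The estimator $T$ is *$\varepsilon$-optimal* for (1.1) if
$$\mathbb E_{x\sim\mathcal L_P(T)}[v(x,P)]\le\vartheta(P)+\varepsilon\qquad\text{for all }P\in\mathscr P(\Xi).$$
Its *modulus of robustness* of order $p$ is
$$\omega_p(T,\delta):=\sup\big\{\mathsf d_K(\mathcal L_P(T),\mathcal L_Q(T)):\ P,Q\in\mathscr P(\Xi),\ \mathsf d_p(P,Q)\le\delta\big\}.$$

The inequality $\omega_1(T,\delta)\le L\delta$ for all $\delta$ is the property of [25, Theorem 2.1], with the decision in place of the optimal value. For $D\ge1$ and $t\ge0$, define
$$\Omega_{p,D}(t):=\begin{cases}\min\{1,\ t^{p/2},\ D^{1/p-1/2}t\},&1\le p\le2,\\ \min\{1,t\},&2<p\le\infty.\end{cases}$$
This function is concave and nondecreasing in $t$.

**Theorem 2.1 (From samples to laws)** *Let $L,D\ge1$ and $\varepsilon>0$. Suppose that $T:\Xi^N\to X$ satisfies, for all $u,u'\in\Xi^N$,*
$$\|T(u)-T(u')\|\le L\min\left\{\frac{\|u-u'\|_2}\varepsilon,\ \sqrt{\frac{\|u-u'\|_1}\varepsilon},\ \frac{\sqrt D\,\|u-u'\|_1}\varepsilon\right\}.\tag{2.1}$$
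*Then, for every $p\in[1,\infty]$ and any jointly distributed random samples $U,\tilde U\in\Xi^N$,*
$$\mathsf d_K\big(\operatorname{law}T(U),\operatorname{law}T(\tilde U)\big)\le2L\,\Omega_{p,D}\big(\mathbb E\|U-\tilde U\|_p/\varepsilon\big).\tag{2.2}$$
*In particular, $\omega_p(T,\delta)\le2L\,\Omega_{p,D}(\delta/\varepsilon)$.*

In (2.2), $U$ is the real sample and $\tilde U$ the perceived one. No independence or stationarity is assumed.

**Proof.** We first show that
$$\|T(u)-T(u')\|\le2L\,\Omega_{p,D}(\rho/\varepsilon),\qquad \rho:=\|u-u'\|_p.\tag{2.3}$$
The left side is at most $2$. For $p>2$, use $\|u-u'\|_2\le\rho$ in (2.1).

Let $p\le2$ and $\rho>0$. Given $b>0$, obtain $u''$ from $u$ by replacing $u^i$ with $u'^i$ whenever $\|u^i-u'^i\|>b$. Then
$$\|u-u''\|_1\le\rho^pb^{1-p},\qquad\|u''-u'\|_2\le\rho^{p/2}b^{1-p/2}.$$
Apply the first bound of (2.1) to $(u'',u')$. If we take $b=\varepsilon$ and apply the second bound to $(u,u'')$, the total is at most $2L(\rho/\varepsilon)^{p/2}$. If we take $b=\rho D^{1/p}$ and apply the third, the total is at most $2LD^{1/p-1/2}\rho/\varepsilon$. This proves (2.3).

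Taking expectations and using Jensen's inequality gives (2.2). For the last assertion, draw the pairs $(U^i,\tilde U^i)$ independently from an optimal coupling of $P$ and $Q$, so that $\mathbb E\|U-\tilde U\|_p\le\mathsf d_p(P,Q)$. ■

## 3 Statistical robustness of the DRO model with a barycentric penalty

In this section $W\subset\mathbb R^d$ is nonempty, compact and convex, and $S$ is a nonempty compact subset of a Euclidean space $E$. The loss $\varphi:W\times S\to\mathbb R$ is continuous, and convex in its first argument.

### 3.1 Stability of the exact optimal solutions

Let $\bar\nu$ denote the mean of $\nu\in\mathscr P(S)$. For $s>0$, $\theta\ge0$ and $\xi\in E$, set
$$c(\nu,\xi):=\frac{\mathbb E_\nu\|z-\xi\|^2+\theta\|\bar\nu-\xi\|^2}{2s},\qquad\varphi_{s,\theta}(w,\xi):=\max_{\nu\in\mathscr P(S)}\big\{\mathbb E_\nu[\varphi(w,z)]-c(\nu,\xi)\big\}.\tag{3.1}$$
The function $\varphi_{s,\theta}(\cdot,\xi)$ is continuous and convex on $W$. We extend it by $+\infty$ outside $W$ and write $\partial$ for its subdifferential. For $\lambda>0$, $y\in\mathbb R^d$ and a sample $u\in E^N$, consider
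$$\text{(DRO-bar)}\qquad\min_{w\in W}\ \frac1N\sum_{i=1}^N\varphi_{s,\theta}(w,u^i)+\frac\lambda2\|w-y\|^2.\tag{3.2}$$
For $\theta=0$ this is the penalized Wasserstein model of [23] with a Tikhonov term. The next lemma explains what changes when $\theta>0$.

**Lemma 3.1** *Let $\theta>0$. If $a\in\partial\varphi_{s,\theta}(w,\xi)$ and $a'\in\partial\varphi_{s,\theta}(w',\xi')$, then*
$$\langle a-a',w-w'\rangle\ge-\frac{(1+\theta)^2}{4\theta s}\|\xi-\xi'\|^2.\tag{3.3}$$

For a loss that is merely Lipschitz continuous in $\xi$, monotonicity can fail by an amount of order $\|\xi-\xi'\|$. The point of (3.3) is that the failure is quadratic. The proof follows the usual monotonicity argument for saddle functions.

**Proof.** The point $w$ minimizes $\varphi_{s,\theta}(\cdot,\xi)-\langle a,\cdot\rangle$ over $W$. The expression in braces in (3.1) is continuous and convex–concave on the compact convex set $W\times\mathscr P(S)$. By the minimax theorem [24], there is a maximizer $\nu$ in (3.1) at $(w,\xi)$ such that $w$ minimizes $\mathbb E_\nu[\varphi(\cdot,z)]-\langle a,\cdot\rangle$. Choose $\nu'$ in the same way for $(w',\xi',a')$. Comparing $w$ with $w'$ in these two minimizations gives
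$$\langle a-a',w-w'\rangle\ge(\mathbb E_\nu-\mathbb E_{\nu'})[\varphi(w,z)]+(\mathbb E_{\nu'}-\mathbb E_\nu)[\varphi(w',z)].\tag{3.4}$$

Let $J$ be the objective in (3.1) at $(w,\xi)$. For $t\in(0,1)$,
$$J(\nu)\ge J((1-t)\nu+t\nu')=(1-t)J(\nu)+tJ(\nu')+\frac{\theta t(1-t)}{2s}\|\bar\nu-\bar\nu'\|^2.$$
Rearranging, dividing by $t$ and letting $t\downarrow0$, we get
$$(\mathbb E_\nu-\mathbb E_{\nu'})[\varphi(w,z)]\ge c(\nu,\xi)-c(\nu',\xi)+\frac\theta{2s}\|\bar\nu-\bar\nu'\|^2.$$
Add the corresponding inequality at $(w',\xi')$. When $c(\nu,\xi)$ is expanded, the only term involving both arguments is $-\frac{1+\theta}s\langle\bar\nu,\xi\rangle$, and the other terms cancel in the sum. Hence (3.4) yields
$$\langle a-a',w-w'\rangle\ge\frac\theta s\|\bar\nu-\bar\nu'\|^2-\frac{1+\theta}s\langle\bar\nu-\bar\nu',\xi-\xi'\rangle.$$
Minimizing the right side over $\bar\nu-\bar\nu'$ gives (3.3). ■

**Theorem 3.1 (Statistical robustness of the exact solutions of model (3.2))** *Let $\theta>0$, and let $w(u)$ be the unique solution of (3.2). For all $N$ and all $u,u'\in E^N$,*
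$$\|w(u)-w(u')\|\le\Lambda\|u-u'\|_2,\qquad\Lambda:=\frac{1+\theta}{2\sqrt{\theta\lambda s}}.\tag{3.5}$$
*Consequently, the laws of the solution under $P^{\otimes N}$ and $Q^{\otimes N}$ are within Kantorovich distance $\Lambda\,\mathsf d_2(P,Q)$. No smaller constant is valid for all losses. For $\theta=0$, no finite constant is valid for all losses.*

**Proof.** Write $w=w(u)$ and $w'=w(u')$. The functions $\varphi_{s,\theta}(\cdot,u^i)$ have the common domain $W$, so the subdifferential sum rule applies [19, Theorem 23.8]. It gives $a_i\in\partial\varphi_{s,\theta}(w,u^i)$ with $\lambda(w-y)+\frac1N\sum_ia_i=0$, and likewise $a_i'$ for $w'$. Thus
$$\lambda\|w-w'\|^2=-\frac1N\sum_i\langle a_i-a_i',w-w'\rangle\le\frac{(1+\theta)^2}{4\theta s}\|u-u'\|_2^2.$$
This is (3.5). The bound on the laws follows by coupling, as in Theorem 2.1.

For sharpness, take $W=S=[-1,1]$, $y=0$ and $\varphi(w,z)=\beta wz+z^2/(2s)$ with $\beta>0$. Let all sample points equal $\xi$. Up to a constant, the minimax objective is
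$$\frac\lambda2w^2+\beta w\bar\nu-\frac\theta{2s}\bar\nu^2+\frac{1+\theta}s\bar\nu\xi.$$
For small $|\xi|$ its saddle point is interior, and $w=-(1+\theta)\beta\xi/(s\beta^2+\theta\lambda)$. If $\theta>0$, the choice $\beta^2=\theta\lambda/s$ gives $|w|=\Lambda|\xi|$. If $\theta=0$, then $|w|=|\xi|/(s\beta)$, and $\beta$ can be arbitrarily small. ■

### 3.2 Smoothing and averaging

The constant $\Lambda$ is smallest at $\theta=1$. We fix this value and write $\varphi_s:=\varphi_{s,1}$. Writing $-\|\bar\nu-\xi\|^2=\min_b\{\|b\|^2-2\langle b,\bar\nu-\xi\rangle\}$ and applying the minimax theorem gives
$$\varphi_s(w,\xi)=\min_{b\in E}\max_{z\in S}\Big\{\varphi(w,z)-\frac{\|z-\xi+b\|^2}{2s}+\frac{\|b\|^2}s\Big\}.$$
This is a Lasry–Lions envelope in $\xi$. The inner maximum is jointly convex in $(w,b)$, and it is the subproblem of penalized Wasserstein DRO at a shifted point. Thus (3.2) is a convex program with one extra vector variable per sample point.

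**Lemma 3.2** *Let $|\cdot|_*\le\|\cdot\|$ be a norm on $E$, and suppose that $|\varphi(w,z)-\varphi(w,z')|\le|z-z'|_*$ on $W\times S$. Let $S_0$ be a set whose closed $4s$-neighborhood lies in $S$. Then, for $w\in W$ and $\xi,\xi'\in S_0$,*
$$\varphi(w,\xi)\le\varphi_s(w,\xi)\le\varphi(w,\xi)+\frac s2,\qquad|\varphi_s(w,\xi)-\varphi_s(w,\xi')|\le|\xi-\xi'|_*.$$

**Proof.** Let $\nu$ be a maximizer in (3.1). Since $\delta_\xi$ is feasible and $t-t^2/(2s)\le s/2$,
$$\varphi(w,\xi)\le\varphi_s(w,\xi)\le\varphi(w,\xi)+\frac s2-\frac{\|\bar\nu-\xi\|^2}{2s}.$$
This proves the first claim and shows that $\|\bar\nu-\xi\|\le s$. Put
$$q(z):=\varphi(w,z)-\frac{\|z-\xi\|^2}{2s}-\frac{\langle\bar\nu-\xi,z-\xi\rangle}s.$$
The derivative of the objective at $\nu$ in the direction $\delta_z-\nu$ is $q(z)-\mathbb E_\nu[q]$, and it is nonpositive for every $z\in S$. So $\nu$ is concentrated on the maximizers of $q$. At such a point $q(z)\ge q(\xi)$, which implies
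$$\|z-\xi\|\le2s+2\|\bar\nu-\xi\|\le4s.$$
The translate of $\nu$ by $\xi'-\xi$ is therefore supported in $S$. Its penalty at $\xi'$ equals $c(\nu,\xi)$, so $\varphi_s(w,\xi')\ge\varphi_s(w,\xi)-|\xi-\xi'|_*$. Exchanging $\xi$ and $\xi'$ finishes the proof. ■

To pass from $\mathsf d_2$ to the Kantorovich metric, we also take a Moreau envelope in the decision:
$$g(w,\xi):=\min_{\hat w\in W}\Big\{\varphi_s(\hat w,\xi)+\frac{\|w-\hat w\|^2}{2s}\Big\}.\tag{3.6}$$
This function is convex and differentiable in $w\in\mathbb R^d$. We write $\nabla g$ for its gradient in $w$.

**Lemma 3.3** *In the setting of Lemma 3.2, suppose also that $\varphi$ is $G$-Lipschitz in $w$. Then the following hold on $W\times S_0$.*

*(i) $\varphi-sG^2/2\le g\le\varphi+s/2$, the function $g$ is $1$-Lipschitz in $\xi$, and $\|\nabla g\|\le G$.*

*(ii) $\langle\nabla g(w,\xi)-\nabla g(w',\xi'),w-w'\rangle\ge-\|\xi-\xi'\|^2/s$.*

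*(iii) $\|\nabla g(w,\xi)-\nabla g(w,\xi')\|\le\|\xi-\xi'\|/s$.*

**Proof.** The function $\varphi_s$ is $G$-Lipschitz in $w$, being a maximum of such functions. The first two claims of (i) follow from this, (3.6) and Lemma 3.2.

Let $\hat w$ be the minimizer in (3.6). Then $a:=\nabla g(w,\xi)=(w-\hat w)/s$ belongs to $\partial\varphi_s(\hat w,\xi)$. Hence
$$s\|a\|^2=\langle a,w-\hat w\rangle\le\varphi_s(w,\xi)-\varphi_s(\hat w,\xi)\le Gs\|a\|,$$
which completes (i). With the same notation at $(w',\xi')$, Lemma 3.1 gives
$$\langle a-a',w-w'\rangle=s\|a-a'\|^2+\langle a-a',\hat w-\hat w'\rangle\ge s\|a-a'\|^2-\frac{\|\xi-\xi'\|^2}s.$$
This implies (ii). Taking $w=w'$ gives (iii). ■

The last tool is useful when the dimension of the decision is small. For a continuous convex $H:W\to\mathbb R$, define
$$w_y(H):=\operatorname*{argmin}_{w\in W}\Big\{H(w)+\frac s2\|w-y\|^2\Big\},\qquad\bar w(H):=\mathbb E[w_Y(H)],\quad Y\sim\mathcal N(0,I_d/d).$$

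**Lemma 3.4** *(i) If $\|w\|\le R$ on $W$, then $H(\bar w(H))\le\min_WH+s(R^2+1)/2$.*

*(ii) If $H'$ is also continuous and convex and $\sup_W|H-H'|\le\Delta$, then*
$$\|\bar w(H)-\bar w(H')\|\le\min\big\{\sqrt{2\Delta/s},\ \sqrt d\,\Delta/s\big\}.$$

**Proof.** Part (i). If $w^*$ minimizes $H$, then $H(w_Y(H))\le H(w^*)+\frac s2\|w^*-Y\|^2$. Take expectations and use Jensen's inequality.

Part (ii). For $w=w_y(H)$ and $w'=w_y(H')$, strong convexity gives
$$s\|w-w'\|^2\le(H-H')(w')-(H-H')(w)\le2\Delta.$$
Averaging over $y$ proves the first bound.

For the second, let $\Gamma(y):=\max_{w\in W}\{\langle y,w\rangle-\frac12\|w\|^2-H(w)/s\}$, and define $\tilde\Gamma$ in the same way from $H'$. These functions are Lipschitz and continuously differentiable, with gradients $w_y(H)$ and $w_y(H')$. Moreover $|\Gamma-\tilde\Gamma|\le\Delta/s$. For a unit vector $e$, Gaussian integration by parts yields
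$$\langle\bar w(H)-\bar w(H'),e\rangle=d\,\mathbb E\big[\langle Y,e\rangle(\Gamma-\tilde\Gamma)(Y)\big]\le\sqrt d\,\Delta/s.\qquad■$$

## 4 Statistical robustness of decisions in the DRO models with Kantorovich ball

We return to problem (1.1).

**Assumption 4.1** *The set $X$ is convex, $f$ is convex in $x$, and*
$$|f(x,\xi)-f(x',\xi')|\le\|x-x'\|+\|\xi-\xi'\|\qquad\text{on }X\times\Xi.$$

Up to scaling, this is the Lipschitz condition (3.29) of [25] together with convexity.

**Theorem 4.1 (Optimal statistical robustness of decisions in model (1.1))** *Let $n,k\ge1$, $0<\varepsilon\le\frac1{32}$ and $D:=\min\{n,\varepsilon^{-\min\{k,2\}}\}$.*

*(i) Under Assumption 4.1, for every $r\ge0$ there is a deterministic estimator $T$, depending on the sample only through $P_N$, with the following properties.*

- *For every sample, $v(T,P_N)\le\vartheta(P_N)+\varepsilon$.*
- *If $N\ge240/\varepsilon^2$, then $T$ is $\varepsilon$-optimal.*
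- *For every $N$, it satisfies (2.1) with $L=100$. Hence (2.2) holds, and*
$$\omega_p(T,\delta)\le200\,\Omega_{p,D}(\delta/\varepsilon)\qquad\text{for all }p\in[1,\infty],\ \delta>0.$$

*(ii) For every $r\in[0,\frac14]$, $p\in[1,\infty]$ and $\delta>0$, there are $X$, $\Xi$ and $f$ satisfying Assumption 4.1 such that every $\varepsilon$-optimal estimator $T$, randomized or not and with any sample size, has*
$$\omega_p(T,\delta)\ge\tfrac1{800}\,\Omega_{p,D}(\delta/\varepsilon).$$

Taking $\delta$ small shows that the best Lipschitz constant under $\mathsf d_p$ has order $D^{(1/p-1/2)_+}/\varepsilon$. Under the Kantorovich metric this is $\min\{\sqrt n/\varepsilon,\varepsilon^{-2}\}$ for $k\ge2$, and $\min\{\sqrt n/\varepsilon,\varepsilon^{-3/2}\}$ for $k=1$.

The radius does not appear in these rates. In the worst case, a Kantorovich ball of radius up to $\frac14$ makes robust decisions neither easier nor harder to obtain than they are in stochastic programming. Some restriction on $r$ is necessary in (ii), because for $r\ge2$ the problem does not depend on the data.

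### 4.1 The upper bound

**Proof of Theorem 4.1 (i).** We may assume $r\le2$.

*Step 1: the dual problem.* Let $W:=X\times[0,1]$. For $w=(x,\kappa)\in W$ and $\xi\in\mathbb R^k$, put
$$\varphi(w,\xi):=\kappa r+\max_{z\in\Xi}\{f(x,z)-\kappa\|z-\xi\|\},\qquad\Phi_\mu(w):=\mathbb E_\mu[\varphi(w,\xi)].$$
For $r>0$, continuous $f$ and compact $\Xi$, strong duality for transport balls [4, Theorem 1] states that $v(x,P)$ is the infimum of the expression $\Phi_P(x,\kappa)$ over all $\kappa\ge0$. For $\kappa\ge1$ and $\xi\in\Xi$, the inner maximum equals $f(x,\xi)$. Therefore
$$v(x,P)=\min_{\kappa\in[0,1]}\Phi_P(x,\kappa),\qquad\vartheta(P)=\min_W\Phi_P\qquad(P\in\mathscr P(\Xi)).\tag{4.1}$$
For $r=0$, (4.1) holds directly, with the minimum at $\kappa=1$.

Set $s:=\varepsilon/10$, $S_0:=\mathbb B^k$ and $S:=(1+4s)\mathbb B^k$. On $W\times S$, the function $\varphi$ is convex in $w$ and $1$-Lipschitz in $\xi$. It is $G$-Lipschitz in $w$ with $G^2=1+(2+4s)^2\le6$. Also $\|w\|^2\le2$ on $W$.

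Let $g$ be given by (3.6). For $\mu\in\mathscr P(\mathbb B^k)$, define $H_\mu:=\mathbb E_\mu[g(\cdot,\xi)]$ and $w(\mu):=\bar w(H_\mu)$. Lemmas 3.3 (i) and 3.4 (i) give
$$\Phi_\mu(w(\mu))\le\min_W\Phi_\mu+3s+\tfrac32s+\tfrac12s=\min_W\Phi_\mu+\frac\varepsilon2.\tag{4.2}$$

*Step 2: stability.* Let $\mu,\mu'$ be the empirical distributions of $u,u'\in(\mathbb B^k)^N$. Fix $y$, and put $w=w_y(H_\mu)$ and $w'=w_y(H_{\mu'})$. Adding the variational inequalities for $w$ and $w'$ gives
$$s\|w-w'\|^2\le\frac1N\sum_{i=1}^N\tau_i,\qquad \tau_i:=-\langle\nabla g(w,u^i)-\nabla g(w',u'^i),w-w'\rangle.$$
By Lemma 3.3 (ii), $\tau_i\le\|u^i-u'^i\|^2/s$. By monotonicity of $\nabla g(\cdot,u^i)$ and Lemma 3.3 (i) and (iii), we also have
$$\tau_i\le\|\nabla g(w',u^i)-\nabla g(w',u'^i)\|\,\|w-w'\|\le\min\Big\{\frac{\|u^i-u'^i\|}s,2G\Big\}\|w-w'\|.$$
The resulting bounds on $\|w-w'\|$ do not depend on $y$. Averaging over $y$ gives
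$$\|w(\mu)-w(\mu')\|\le\min\left\{\frac{\|u-u'\|_2}s,\ \frac{\|u-u'\|_1}{s^2},\ \frac{2G\,\#\{i:u^i\ne u'^i\}}{sN}\right\}.\tag{4.3}$$
Since $|H_\mu-H_{\mu'}|\le\|u-u'\|_1$, Lemma 3.4 (ii) also gives
$$\|w(\mu)-w(\mu')\|\le\min\left\{\sqrt{\frac{2\|u-u'\|_1}s},\ \frac{\sqrt{n+1}\,\|u-u'\|_1}s\right\}.\tag{4.4}$$

*Step 3: the case $k\ge2$.* Let $T$ be the $x$-component of $w(P_N)$. Here $\sqrt D=\min\{\sqrt n,1/\varepsilon\}$, so (4.3) and (4.4) imply (2.1) with $L=100$. The bound on $v(T,P_N)$ follows from (4.1) and (4.2).

Now let $\xi^1,\dots,\xi^N$ be iid with law $P$. Obtain $P_N^{(i)}$ by replacing $\xi^i$ with an independent copy. By the third bound in (4.3),
$$\mathbb E\big[\Phi_P(w(P_N))-\Phi_{P_N}(w(P_N))\big]=\frac1N\sum_i\mathbb E\big[\varphi(w(P_N^{(i)}),\xi^i)-\varphi(w(P_N),\xi^i)\big]\le\frac{2G^2}{sN}\le\frac{120}{\varepsilon N}.$$
Also $\mathbb E[\min_W\Phi_{P_N}]\le\min_W\Phi_P$. With (4.1) and (4.2), this gives
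$$\mathbb E[v(T,P)]\le\vartheta(P)+\frac\varepsilon2+\frac{120}{\varepsilon N}.$$
So $T$ is $\varepsilon$-optimal when $N\ge240/\varepsilon^2$.

*Step 4: the case $k=1$.* We first compress the sample. Let $m:=\lceil12/\varepsilon\rceil\le13/\varepsilon$, let $F_N^{-1}$ be the quantile function of $P_N$, and put
$$b^j:=m\int_{(j-1)/m}^{j/m}F_N^{-1}(t)\,dt,\qquad j=1,\dots,m.$$
Let $\mu_b$ be the empirical distribution of $b\in[-1,1]^m$, and let $T$ be the $x$-component of $w(\mu_b)$.

If $b,b'$ come from samples $u,u'$, then $\|b-b'\|_q\le\|u-u'\|_q$ for $q=1,2$. This follows from Jensen's inequality and optimality of the quantile coupling. Furthermore $\|b-b'\|_2\le\sqrt m\,\|b-b'\|_1$. Applying the first bound of (4.3) and both bounds of (4.4) to $b,b'$ gives (2.1) with $D=\min\{n,1/\varepsilon\}$ and $L=100$.

The oscillations of $F_N^{-1}$ over the $m$ blocks sum to at most $2$, so $\mathsf d_K(\mu_b,P_N)\le2/m\le\varepsilon/6$. Since $\varphi$ is $1$-Lipschitz in $\xi$, (4.1) and (4.2) give, for every $P\in\mathscr P(\Xi)$,
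$$v(T,P)-\vartheta(P)\le\frac\varepsilon2+2\,\mathsf d_K(\mu_b,P)\le\frac{5\varepsilon}6+2\,\mathsf d_K(P_N,P).$$
Taking $P=P_N$ proves the first property. For an iid sample from a law $P$ with distribution function $F$,
$$\mathbb E\,\mathsf d_K(P_N,P)=\int_{-1}^1\mathbb E|F_N(t)-F(t)|\,dt\le N^{-1/2}.$$
This is less than $\varepsilon/12$ when $N\ge240/\varepsilon^2$, which proves the second property. ■

### 4.2 The lower bound

We use one family of losses here and in Section 5.

**Lemma 4.1** *Let $0<\varepsilon\le\frac1{32}$, $r\le\frac14$, $\Xi=\mathbb B^k$, and let $m$ be an integer with $1\le m\le(32\varepsilon)^{-k}$. Suppose that $A:X\to[-1,1]^m$ has $K$-Lipschitz components and takes every value in $\{-1,1\}^m$. Then there is a loss*
$$f(x,\xi)=\psi_0(\xi)+\sum_{j=1}^mA_j(x)\psi_j(\xi)$$
*which is $1$-Lipschitz in $\xi$ and $4\varepsilon K$-Lipschitz in $x$, and for which every $\varepsilon$-optimal estimator satisfies*
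$$\omega_p(T,\delta)\ge\frac1K\min\Big\{1,\frac{m^{1/p}\delta}{16\varepsilon}\Big\}\qquad\text{for all }p\in[1,\infty],\ \delta>0.\tag{4.5}$$

**Proof.** Put $h:=4\varepsilon\le\frac18$, and let $e_1$ be the first coordinate vector. By comparison of volumes, a maximal $4h$-separated subset of $\frac14e_1+\frac12\mathbb B^k$ has at least $(8h)^{-k}\ge m$ points. Choose $c_1,\dots,c_m$ among them, and define
$$\psi_0(\xi):=(-\xi_1-\tfrac12)_+,\qquad\psi_j(\xi):=(h-\|\xi-c_j+he_1\|)_+-(h-\|\xi-c_j-he_1\|)_+.$$
The function $\psi_0$ and the $2m$ cone functions are $1$-Lipschitz, and they are nonzero on pairwise disjoint open sets. A segment joining two different such sets contains a point where all of them vanish. Hence $f$ is $1$-Lipschitz in $\xi$. Since $|\psi_j|\le h$ for $j\ge1$, it is $hK$-Lipschitz in $x$.

For $\sigma\in[-1,1]^m$, let
$$P^\sigma:=\frac12\delta_{-e_1/2}+\frac1{2m}\sum_{j=1}^m\delta_{c_j+h\sigma_je_1}\in\mathscr P(\Xi).$$
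We have $\psi_j(c_j+h\sigma_je_1)=-h\sigma_j$. The adversary in (1.1) can raise the expected loss by at most $r$, and achieves this by moving the first atom to $-(\frac12+2r)e_1$. Thus
$$v(x,P^\sigma)=r-\frac{2\varepsilon}m\langle\sigma,A(x)\rangle.$$

Let $\bar A(\sigma)$ be the mean of $A$ under $\mathcal L_{P^\sigma}(T)$. If $\sigma$ is a sign vector, then $\vartheta(P^\sigma)=r-2\varepsilon$, so $\varepsilon$-optimality gives $\langle\sigma,\bar A(\sigma)\rangle\ge m/2$. Consequently, for some $j$, the average of $\sigma_j\bar A_j(\sigma)$ over all sign vectors is at least $\frac12$. Pair the sign vectors that differ only in coordinate $j$. For at least one pair $\sigma,\sigma'$,
$$|\bar A_j(\sigma)-\bar A_j(\sigma')|\ge1.$$

Divide the segment $[\sigma,\sigma']$ into $M:=\lceil8\varepsilon m^{-1/p}/\delta\rceil$ equal steps. Each step moves mass $1/(2m)$ through a distance $2h/M$, so its length in $\mathsf d_p$ is at most $\delta$. Along some step $\bar A_j$ changes by at least $1/M$. As $A_j$ is $K$-Lipschitz, $\omega_p(T,\delta)\ge1/(KM)$. Finally, $M\le\max\{1,16\varepsilon m^{-1/p}/\delta\}$. ■

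**Proof of Theorem 4.1 (ii).** Let $m$ be an integer with
$$1\le m\le m_0:=\min\{n,(32\varepsilon)^{-\min\{k,2\}}\}.$$
Apply Lemma 4.1 with $X=[-m^{-1/2},m^{-1/2}]^m\times\{0\}\subset\mathbb B^n$, $A_j(x)=\sqrt m\,x_j$ and $K=\sqrt m$. The loss is affine in $x$ and $4\varepsilon K\le\frac18$, so Assumption 4.1 holds. With $t:=\delta/\varepsilon$, (4.5) reads
$$\omega_p(T,\delta)\ge\min\{m^{-1/2},\ m^{1/p-1/2}t/16\}.$$

If $p\ge2$ or $t\ge1$, take $m=1$. Otherwise take $m=\lfloor\min\{m_0,t^{-p}\}\rfloor$. Then $m^{1/p}t\le1$, so the second term is the smaller one. Also $m\ge\min\{D,t^{-p}\}/2048$. Since $0\le\frac1p-\frac12\le\frac12$,
$$\omega_p(T,\delta)\ge\frac{\min\{D,t^{-p}\}^{1/p-1/2}\,t}{16\sqrt{2048}}\ge\frac{\Omega_{p,D}(t)}{800}.\qquad■$$

## 5 Statistical robustness of decisions in general DRO models

### 5.1 General ambiguity sets

Let $V(x,u)$ denote the worst-case objective of an arbitrary DRO model built from the sample $u\in\Xi^N$. Robustness of the optimal value is proved in [25] by showing that this objective is Lipschitz continuous in $u$. For convex models, the same hypothesis yields robust decisions.

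**Theorem 5.1 (From robust objectives to robust decisions)** *Let $X$ be convex, and let $V:X\times\Xi^N\to\mathbb R$ be continuous and convex in $x$. Suppose that, for $q=1$ or $q=2$,*
$$|V(x,u)-V(x,u')|\le\|u-u'\|_q\qquad\text{for all }x,u,u'.\tag{5.1}$$
*Then for every $\varepsilon>0$ there is $T:\Xi^N\to X$ such that, for all $u,u'$,*
$$V(T(u),u)\le\min_XV(\cdot,u)+\varepsilon,\qquad\|T(u)-T(u')\|\le\frac2\varepsilon\|u-u'\|_2.$$
*If $q=1$, then $T$ also satisfies (2.1) with $L=2$ and $D=n$.*

**Proof.** Regard the whole sample as one point of the Euclidean space $E=((\mathbb R^k)^N,\|\cdot\|_2)$. The function
$$\varphi(x,z):=\max_{u\in\Xi^N}\{V(x,u)-\|z-u\|_q\}$$
is a continuous extension of $V$. It is convex in $x$ and $1$-Lipschitz in $z$ for the norm $\|\cdot\|_q\le\|\cdot\|_2$.

Take $W=X$, $s=\varepsilon/2$ and $S_0=\Xi^N$, and let $S$ be the closed $4s$-neighborhood of $S_0$. Set $T(u):=\bar w(\varphi_s(\cdot,u))$. By Lemmas 3.2 and 3.4 (i), its suboptimality is at most $3s/2\le\varepsilon$.

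Apply Theorem 3.1 with one sample point, $\theta=1$ and $\lambda=s$, and average over $y$. This gives $\|T(u)-T(u')\|\le\|u-u'\|_2/s$. If $q=1$, Lemma 3.2 gives $|\varphi_s(\cdot,u)-\varphi_s(\cdot,u')|\le\|u-u'\|_1$, and Lemma 3.4 (ii) supplies the other two bounds in (2.1). ■

**Example 5.1** Let $f$ be continuous, convex in $x$ and $1$-Lipschitz in $\xi$.

(a) Consider the $\zeta$-ball model (4.40) of [25], in which the distance between distributions is $\sup_{x\in X}|\mathbb E_P[f(x,\xi)]-\mathbb E_Q[f(x,\xi)]|$. The Hausdorff distance between two such balls of equal radius is at most the distance between their centers [17, Theorem 1]. Hence (5.1) holds with $q=1$.

(b) Suppose that $f$ is defined on $X\times\mathbb R^k$, and consider the Delage–Ye moment set (3.20) of [25] without a support constraint. With sample mean $\mu$ and sample covariance $\Sigma$, its constraints are
$$(\mathbb E\xi-\mu)(\mathbb E\xi-\mu)^T\preceq\gamma_1\Sigma,\qquad\mathbb E[(\xi-\mu)(\xi-\mu)^T]\preceq\gamma_2\Sigma.$$
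Let $B$ have columns $(u^i-\mu)/\sqrt N$, so that $BB^T=\Sigma$. The set consists of the laws of $\mu+BZ$ with $\|\mathbb EZ\|^2\le\gamma_1$ and $\mathbb E[ZZ^T]\preceq\gamma_2I_N$. For the nontrivial inclusion, take $Z=B^+(\xi-\mu)$, where $B^+$ is the pseudoinverse. Using the same $Z$ for two samples gives, with the Frobenius norm,
$$|V(x,u)-V(x,u')|\le\|\mu-\mu'\|+\sqrt{\gamma_2}\,\|B-B'\|_F\le\sqrt{1+\gamma_2}\,\|u-u'\|_2.$$
So Theorem 5.1 applies after scaling, with $q=2$ and without a Slater condition.

### 5.2 The role of the assumptions on the loss

For the dimension-free Kantorovich bound in Theorem 4.1, neither convexity nor Lipschitz continuity in $x$ can be dropped. The next theorem gives the exact cost of dropping each.

**Theorem 5.2 (Model (1.1) without Assumption 4.1)** *Let $0<\varepsilon\le\frac1{32}$, and let $f$ be continuous and $1$-Lipschitz in $\xi$. There is $N_0=N_0(\varepsilon,k)$ such that the following hold for $N\ge N_0$.*

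*(i) If $X$ and $f(\cdot,\xi)$ are convex, some $\varepsilon$-optimal estimator has $\omega_1(T,\delta)\le4\sqrt n\,\delta/\varepsilon$ for all $\delta$.*

*(ii) In general, some randomized $\varepsilon$-optimal estimator has $\omega_1(T,\delta)\le160\,n\,\delta/\varepsilon$ for all $\delta$.*

*Conversely, let $n\le(32\varepsilon)^{-k}$ and $r\le\frac14$. There is a convex instance in which every $\varepsilon$-optimal estimator has $\sup_\delta\omega_1(T,\delta)/\delta\ge\sqrt n/(16\varepsilon)$. There is also an instance without the convexity requirement, $1$-Lipschitz in each variable, in which every $\varepsilon$-optimal estimator has $\sup_\delta\omega_p(T,\delta)/\delta\ge n^{1/p}/(64\varepsilon)$ for all $p$.*

**Proof.** Formula (4.1) uses neither convexity nor Lipschitz continuity in $x$. It shows that $|v(x,P)-v(x,Q)|\le\mathsf d_K(P,Q)$. Since $\mathbb E\,\mathsf d_K(P_N,P)\to0$ uniformly over $P\in\mathscr P(\mathbb B^k)$, we can choose $N_0$ so that this expectation is at most $\varepsilon/4$ for $N\ge N_0$. It then suffices to solve the sample problem to expected accuracy $\varepsilon/2$. Part (i) follows from Theorem 5.1.

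For (ii), we use the exponential mechanism [16] at every scale. Build a tree of nonempty compact sets with root $X$. Each node at level $j$ lies in a ball of radius $2^{-j}$ and is the union of its children, of which there are at most $5^n$. Starting at the root, choose at step $j\ge1$ a child $C$ of the current node with probability proportional to
$$\exp\Big(-\beta_j\min_Cv(\cdot,P_N)\Big),\qquad\beta_j:=\frac{8n\,2^{j/2}}\varepsilon.$$
Output the point common to the chosen sets.

The entropy of each choice is at most $n\ln5$, so step $j$ raises the minimum by at most $n\ln5/\beta_j$ in expectation. These increments sum to less than $\varepsilon/2$. By continuity, the minima converge to the objective value of the output.

For two samples $u,u'$, the transition probabilities at step $j$ agree up to a factor $\exp(2\beta_j\|u-u'\|_1)$. We can therefore couple the two runs so that they first separate at step $j$ with probability at most $2\beta_j\|u-u'\|_1$. In that event the outputs are within $2^{2-j}$ of each other. Their expected distance is at most
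$$\sum_{j\ge1}2^{3-j}\beta_j\|u-u'\|_1\le\frac{160\,n}\varepsilon\|u-u'\|_1,$$
which proves (ii).

For the lower bounds, use Lemma 4.1 with $m=n$ and small $\delta$. In the convex case, take $X=[-n^{-1/2},n^{-1/2}]^n$ and $A(x)=\sqrt n\,x$, so that $K=\sqrt n$. In the other case, take $X=\mathbb B^n$. It contains $2^n$ points at mutual distances at least $\frac12$. Let $A$ map these bijectively onto $\{-1,1\}^n$, and extend each component to a $4$-Lipschitz function with values in $[-1,1]$. Then $K=4$, and the loss is $\frac12$-Lipschitz in $x$. ■

## 6 Concluding remarks

Statistical robustness of the optimal value does not carry over to the exact solutions of (1.1). It does carry over to suitably chosen $\varepsilon$-optimal decisions, at a cost that Theorem 4.1 determines up to absolute constants. For convex Lipschitz losses this cost is bounded independently of the sample size and of both dimensions. The mechanism is the extra charge on the adversary's mean displacement in (3.1).

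The results have some limits. The rates are worst-case rates for Euclidean norms, and only the constant in Theorem 3.1 has been optimized. Robustness and near-optimality for the sample problem hold for arbitrary data, but the sample size $240/\varepsilon^2$ for the population problem is proved for iid data only. Computing the estimators requires solving the inner maximizations, which can be hard for general losses, as in Wasserstein DRO itself. Finally, model (3.2) uses a penalty. We do not know whether an ambiguity set given by hard constraints can achieve the same trade-off with its exact solutions.
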